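# Post-Processing Raises the Order: A Max-Flow Theorem for α-Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds based on Sibson's α-mutual information survive post-processing. We ask whether post-processing can also improve them, by raising the order α at which the information is bounded. It can: a learner with bounded information of order α₁, followed by a channel with bounded capacity of order α₂, has bounded information of order α₁α₂, and in general of no higher order. This is one case of a theorem for arbitrary acyclic networks of randomized steps, each with its own order and budget. The largest possible information between data and output equals the value of an explicit flow program, up to an additive term that does not grow with the alphabets or the budgets. The same program gives the worst-case probability of overfitting. It also gives the sharp adaptive composition rule for Sibson's information, in which the Hölder conjugates of the orders multiply.

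## I. Introduction

Let $S$ be a data set and $H$ the output of an algorithm run on it. Let $E$ be an event, such as overfitting, whose fibers $E_h=\{s:(s,h)\in E\}$ all have probability at most $e^{-r}$. Esposito, Gastpar and Issa [1, Cor. 2] proved that, for $1<\alpha\le\infty$,

$$P_{SH}(E)\le \exp\Big(\frac{I_\alpha(S;H)-r}{\gamma}\Big),\qquad \gamma=\frac{\alpha}{\alpha-1}, \tag{1}$$

where $I_\alpha$ is Sibson's mutual information. The order at which the information is bounded therefore sets the rate at which the failure probability decays. The guarantee is called robust because further processing of $H$ cannot increase $I_\alpha$.

Robustness gives a later step no credit for a guarantee of its own. Can two guarantees of low order combine into one of higher order? More generally, suppose that $H$ is produced by a network of steps, and that step $v$ has information at most $b_v$ at order $\alpha_v$. We want to find all valid bounds of the form

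$$I_\alpha(S;H)\le \sum_v\lambda_v b_v+\text{const}. \tag{2}$$

Most earlier results keep the order fixed. This is the case for strong data processing inequalities [4]–[6], for bounds on maximal leakage over Bayesian networks [7], and for Rényi cut-set converses [8]. The survey [2] gives data processing and a non-adaptive composition rule that lowers the order. Conditional versions of $I_\alpha$ are studied in [3], [4], and adaptive composition is listed as unknown in [1, Table I]. The closest precedent that we know is in Banach space theory. Channel capacities are related to $p$-summing norms [10], and Pietsch's composition theorem [9] then settles one case of (2): steps in series, each bounded under every input law.

In this work we answer the question for every network and for three ways of measuring a step, which may be mixed freely. To our knowledge, both the general theorem and the rule $\alpha=\alpha_1\alpha_2$ are new. The upper bound uses the change-of-measure method of strong converses [11], where the loss of Markov structure is charged to a divergence as in [12]. The lower bound combines linear network coding [13] with erasures. It also uses earlier outputs as a key that unlocks a later step, a device from [14], [15].

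## II. Background and Definitions

### A. Sibson's α-Mutual Information

All spaces are standard Borel and logarithms are natural. Orders lie in $(1,\infty]$. The conjugates of $\alpha$ and $\alpha_v$ are written $\gamma$ and $\gamma_v$, so that $\gamma-1=1/(\alpha-1)$. We write $D$ for the Kullback–Leibler divergence, $D_\alpha$ for the Rényi divergence, and $\nu W$ for the joint law of an input $\nu$ and the output of a kernel $W$.

**Definition 1.** With $f=dP_{SH}/d(P_SP_H)$,

$$I_\alpha(S;H)=\gamma\log \mathbb E_{P_H}\big\|f(\cdot,H)\big\|_{L^\alpha(P_S)}, \tag{3}$$

and $I_\alpha(S;H)=\infty$ if there is no density.

Equivalently, $I_\alpha(S;H)=\min_Q D_\alpha(P_{SH}\|P_SQ)$. This quantity is at least Shannon's $I(S;H)$, and $I_\infty(S;H)$ is the maximal leakage $\mathcal L(S\to H)$; see [2]. We will use two standard inequalities in the following combined form.

**Lemma 1.** Let $V,W,Q$ be kernels and let $\mu,\nu$ be input laws with $D(\mu\|\nu)<\infty$. Then

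$$D(\mu V\|\mu Q)\le D_\alpha(\nu W\|\nu Q)+\gamma D(\mu V\|\mu W)+(\gamma-1)D(\mu\|\nu).$$

*Proof.* For an input $z$, put $g(z)=D_\alpha(W_z\|Q_z)$. Then
$$D(V_z\|Q_z)\le g(z)+\gamma D(V_z\|W_z).$$
This is [16, Thm. 30] for finite $\alpha$, and it is immediate for $\alpha=\infty$. Integrate it against $\mu$. For finite $\alpha$, the Donsker–Varadhan inequality gives
$$\mathbb E_\mu g\le \tfrac1{\alpha-1}\log\mathbb E_\nu e^{(\alpha-1)g}+\tfrac1{\alpha-1}D(\mu\|\nu),$$
and the first term on the right is $D_\alpha(\nu W\|\nu Q)$. For $\alpha=\infty$, use $\mathbb E_\mu g\le\operatorname{ess\,sup}_\nu g$. ∎

### B. Pipelines

**Definition 2.** A *diagram* has a source $0$, steps $1,\dots,k$, and a set $O$ of output steps. Each step $v$ has *metered inputs* $M_v\subseteq\{0,\dots,v-1\}$ and, disjoint from them, *controls* $C_v\subseteq\{1,\dots,v-1\}$.

A *pipeline* on the diagram consists of a law for $Y_0=S$ and kernels $W_v$. Given the past $Y_{<v}$, step $v$ draws
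$$Y_v\sim W_v(\cdot\mid X_v,U_v),\qquad X_v=Y_{M_v},\quad U_v=Y_{C_v}.$$
The output is $H=Y_O$.

The controls select which algorithm is applied to the metered inputs, so they model adaptivity.

**Definition 3.** Step $v$ *meets the budget* $b_v\ge0$ at order $\alpha_v$ if there is a kernel $Q_v$, depending only on $U_v$, such that
$$D_{\alpha_v}(\nu W_v\|\nu Q_v)\le b_v$$
for every law $\nu$ of $(X_v,U_v)$ in a given class. The class is set by the *type* of the step.

- **Worst-case:** all laws.
- **Stand-alone** (only when $X_v=S$): all products $P_S\times\nu_U$.
- **In situ:** the actual law of $(X_v,U_v)$ in the pipeline.

On finite alphabets these are familiar conditions. The first bounds the Rényi capacity $\max_{P_X}I_{\alpha_v}$ for each control value [17]. The second bounds $I_{\alpha_v}$ for each selectable algorithm run alone on the data, which is the guarantee used in [1]. The third bounds the conditional Sibson information of [3], which is $I_{\alpha_v}(X_v;Y_v)$ when there are no controls.

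Draw a metered edge $w\to v$ for $w\in M_v$, and a control edge for $w\in C_v$. For distinct steps, write $w\prec v$ if a directed path leads from $w$ to $v$. A path *uses* step $v$ if it enters $v$ along a metered edge. A set $K$ of steps is a *cut* for a set $T$ of steps if every path from $0$ to $T$ uses a step of $K$. For $R\in[0,\infty)^k$, define

$$F_T(R)=\min_{K\text{ a cut for }T}\ \sum_{v\in K}R_v .$$

By the max-flow min-cut theorem, $F_T(R)$ is the largest total weight of a family of paths from $0$ to $T$ in which the paths using $v$ have weight at most $R_v$. To see this, route the metered edges into $v$ through one new edge of capacity $R_v$, and give all other edges infinite capacity. If $R$ is integral, the weights can be taken integral.

## III. Main Results

Fix a diagram together with a type, an order and a budget for each step. Call a nonnegative triple $(R,d,\Delta)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$ *feasible* if, for every $v$,

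$$R_v\le b_v+\gamma_v d_v+(\gamma_v-1)\Delta_v,\qquad
\Delta_v=\begin{cases}0&\text{worst-case},\\ \Delta+F_{C_v}(R)&\text{stand-alone},\\ \Delta+\sum_{w\prec v}d_w&\text{in situ}.\end{cases} \tag{4}$$

Define

$$\Lambda_\alpha=\sup_{(R,d,\Delta)\text{ feasible}}\Big\{F_O(R)-\gamma\sum_v d_v-(\gamma-1)\Delta\Big\}. \tag{5}$$

Each $F_T$ is a minimum of linear functions, so (5) is a linear program. A feasible triple describes a rare scenario. The data fall in a set of probability $e^{-\Delta}$, the coins of step $v$ fall in a set of probability $e^{-d_v}$, and step $v$ then passes $R_v$ nats. The next lemma shows that every change of measure yields such a triple.

**Lemma 2.** Let $P$ be the law of $(Y_0,\dots,Y_k)$ in a pipeline that meets the budgets. For every $\tilde P$ with $D(\tilde P\|P)<\infty$, there is a feasible triple such that

$$D(\tilde P\|P)=\Delta+\sum_v d_v,\qquad D(\tilde P_{SH}\|P_S\tilde P_H)\le\Delta+F_O(R).$$

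*Proof.* All mutual informations in this proof are taken under $\tilde P$. Under $\tilde P$, let $\mu_v$ be the law of $(X_v,U_v)$ and let $V_v$ be the conditional law of $Y_v$ given $(X_v,U_v)$. Set
$$R_v=I(X_v;Y_v\mid U_v),\qquad d_v=D(\mu_vV_v\|\mu_vW_v),$$
$$N_v=I(Y_{<v};Y_v\mid X_v,U_v),\qquad \Delta=D(\tilde P_S\|P_S)+\sum_vN_v.$$
In the chain rule for $D(\tilde P\|P)$, step $v$ contributes $N_v+d_v$. This proves the identity, and shows that $\Delta$ and $d$ are finite.

*Cuts.* We claim that, for every set $T$ of steps,

$$D(\tilde P_{SY_T}\|P_S\tilde P_{Y_T})\le\Delta+F_T(R). \tag{6}$$

Let $K$ be a cut for $T$. Let $Z\supseteq T$ be the set of steps $v$ such that every path from $0$ to $v$ uses a step of $K$. If $v\in Z$, then $C_v\subseteq Z$. If $v\in Z\setminus K$, then also $M_v\subseteq Z$. Hence, with $Z_v=\{w\in Z:w<v\}$,
$$I(S;Y_v\mid Y_{Z_v})\le\begin{cases}I(Y_{<v};Y_v\mid U_v)=R_v+N_v,& v\in Z\cap K,\\ I(Y_{<v};Y_v\mid X_v,U_v)=N_v,& v\in Z\setminus K.\end{cases}$$
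Summing over $v\in Z$ gives $I(S;Y_T)\le I(S;Y_Z)\le\sum_{v\in K}R_v+\sum_vN_v$. Add $D(\tilde P_S\|P_S)$ and minimize over $K$ to obtain (6). The case $T=O$ is the inequality in the lemma.

*Feasibility.* We prove (4), and with it $R_v<\infty$, by induction on $v$. Since $Q_v$ depends only on $U_v$, we have $R_v\le D(\mu_vV_v\|\mu_vQ_v)$. By Lemma 1, it suffices to find $\nu$ in the class of step $v$ with $D(\mu_v\|\nu)\le\Delta_v<\infty$.

- For a worst-case step, take $\nu=\mu_v$.
- For a stand-alone step, take $\nu=P_S\times\tilde P_{U_v}$ and apply (6) with $T=C_v$. Here $F_{C_v}(R)\le\sum_{w<v}R_w<\infty$.
- For an in situ step, take $\nu=P_{X_vU_v}$. The set $A=\{0\}\cup\{w:w\prec v\}$ contains all inputs and controls of its members, so the law of $Y_A$ under $P$ is $P_S\prod_{w\prec v}W_w$. Data processing and the chain rule give
$$D(\mu_v\|\nu)\le D(\tilde P_{Y_A}\|P_{Y_A})\le D(\tilde P_S\|P_S)+\sum_{w\prec v}(N_w+d_w)\le\Delta_v. \qquad ∎$$

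**Theorem 1.** Every pipeline that meets the budgets satisfies $I_\alpha(S;H)\le\Lambda_\alpha$ for all $\alpha\in(1,\infty]$.

*Proof.* Let $\bar S$ and $\bar H$ be finite-valued functions of $S$ and $H$, with null values discarded. Write $w(h|s)$ for the conditional law of $\bar H$ given $\bar S$. Put $g(h)=\|w(h|\cdot)\|_{L^\alpha(P_{\bar S})}$ and $z=\sum_hg(h)$, so that $I_\alpha(\bar S;\bar H)=\gamma\log z$.

For finite $\alpha$, let $\pi(s,h)=P_{\bar S}(s)w(h|s)^\alpha g(h)^{1-\alpha}/z$. For $\alpha=\infty$, let $\pi$ put mass $g(h)/z$ on $(s_h,h)$, where $s_h$ maximizes $w(h|\cdot)$. In both cases $\pi_{\bar H}=g/z$, and substitution gives
$$I_\alpha(\bar S;\bar H)=D(\pi\|P_{\bar S}\pi_{\bar H})-\gamma D(\pi\|P_{\bar S\bar H}).$$
This is the equality case of the variational formula [2, Thm. 5.1].

Define $\tilde P$ by $d\tilde P/dP=(d\pi/dP_{\bar S\bar H})(\bar S,\bar H)$. Then $D(\tilde P\|P)=D(\pi\|P_{\bar S\bar H})<\infty$. By data processing and Lemma 2,
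$$I_\alpha(\bar S;\bar H)\le\Delta+F_O(R)-\gamma\Big(\Delta+\sum_vd_v\Big)\le\Lambda_\alpha .$$

It remains to remove the quantization, and we may assume $\Lambda_\alpha<\infty$. Then $I(S;H)=\sup I(\bar S;\bar H)$ is finite, so the density $f$ exists. Along increasing generating partitions, the quantized densities converge to $f$ almost everywhere by martingale convergence. Fatou's lemma, applied to both norms in (3), finishes the proof. ∎

For the converse we turn a feasible triple into a pipeline. This requires a single code that carries the maximal flow to the output and to every set of controls. The argument is that of Koetter and Médard [13].

**Lemma 3.** Let $q$ be the power of two in $(k,2k]$. Let $m_1,\dots,m_k\ge0$ be integers and let $\Xi=\mathbb F_q^{1+\sum_v m_v}$. There are matrices $A_v$ with $m_v$ rows such that, in the linear network
$$y_0=\xi\in\Xi,\qquad y_v=(y_{C_v},\,A_vy_{M_v}),$$
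the map $G_T:\xi\mapsto y_T$ has rank at least $F_T(m)$ for each $T\in\{C_1,\dots,C_k,O\}$.

*Proof.* Fix $T$. There are $F_T(m)$ paths from $0$ to $T$, counted with repetition, of which at most $m_v$ use step $v$. Send a different coordinate of $\xi$ along each path. Control edges copy it automatically, and each use of $v$ receives its own row of $A_v$. Thus some minor of $G_T$ of size $F_T(m)$ is a nonzero polynomial in the entries of the matrices.

The network is acyclic, so as a function of any one entry, $G_T$ is a fixed matrix plus that entry times a fixed matrix of rank at most one. The minor is therefore affine in each entry. Since $C_1=\emptyset$, at most $k$ sets $T$ need attention. The product of their minors is a nonzero polynomial of degree at most $k<q$ in each variable, so it does not vanish everywhere over $\mathbb F_q$. ∎

**Lemma 4.** Let $(R,d,\Delta)$ be feasible and let $c_1,\dots,c_k\ge0$. There is a surjective linear map $G:\Xi\to\mathcal H$ of finite vector spaces, with $|\mathcal H|\ge e^{F_O(R)}$, that has the following property.

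Suppose that $\xi=\xi(S)$ takes values in $\Xi\cup\{\perp\}$, and that $\mathbb P(\xi=x)\le e^{-\Delta}/|\Xi|$ for all $x\in\Xi$. Then some pipeline with data $S$ meets the budgets

$$b_v'=\gamma_v\log\Big(1+e^{-c_v}\big(2k\,e^{b_v}\big)^{1/\gamma_v}\Big) \tag{7}$$

and satisfies $\mathbb P(H=G\xi\mid S)\ge\exp\big(-\sum_v(d_v+c_v)\big)$ whenever $\xi\ne\perp$.

*Proof.* Set $R_v=0$ for each step that cannot be reached from $0$. This changes no $F_T(R)$ and preserves feasibility. Put $p_v=1$ for these steps and $p_v=e^{-\Delta_v}$ for the others. In both cases,

$$R_v\le b_v+\gamma_vd_v+(\gamma_v-1)\log(1/p_v). \tag{8}$$

Apply Lemma 3 with $m_v=\lceil R_v/\log q\rceil$. Then $q^{m_v}\le2k\,e^{R_v}$, and $q^{\operatorname{rank}G_T}\ge e^{F_T(R)}$ for the sets $T$ in that lemma. Let $G=G_O$ and let $\mathcal H$ be its image.

*The pipeline.* Steps read $S$ only through $\xi$. Call step $v$ *enabled* if none of its metered inputs and controls is $\perp$. For a stand-alone step, require also that the control value $u$ equals $G_{C_v}\xi$.

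Each step has an independent coin that succeeds with probability $\theta_v=e^{-d_v-c_v}$. If the step is enabled on input $(x,u)$ and its coin succeeds, it outputs $(u,A_vx)$. Otherwise it outputs $\perp$. When $\xi\ne\perp$ and all coins succeed, the pipeline runs the linear network. This gives the stated success probability.

*The budgets.* Under every law $\nu$ in its class, step $v$ is enabled with probability at most $p_v$. This is trivial when $p_v=1$, and there are two other cases.

- For a stand-alone step and a fixed $u$, the equation $G_{C_v}\xi=u$ has at most $|\Xi|e^{-F_{C_v}(R)}$ solutions. Each has probability at most $e^{-\Delta}/|\Xi|$.
- For an in situ step reachable from $0$, the symbol $\perp$ propagates along every edge. The step is therefore enabled only if $\xi\ne\perp$ and the coins of all $w\prec v$ succeed.

Put $a=p_v^{1/\alpha_v}\theta_v\,q^{m_v/\gamma_v}$. Let $Q_v(\cdot|u)$ give mass $1/(1+a)$ to $\perp$ and spread the rest uniformly over the $q^{m_v}$ pairs $(u,\cdot)$. If $u$ contains $\perp$, put all the mass on $\perp$. For finite $\alpha_v$,
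$$e^{(\alpha_v-1)D_{\alpha_v}(\nu W_v\|\nu Q_v)}\le(1+a)^{\alpha_v-1}+p_v\theta_v^{\alpha_v}\Big(\frac{q^{m_v}(1+a)}{a}\Big)^{\alpha_v-1}=(1+a)^{\alpha_v}.$$
For $\alpha_v=\infty$ we have $W_v\le(1+a)Q_v$. In both cases the step meets the budget $\gamma_v\log(1+a)$. Finally, (8) gives
$$\gamma_v\log a=(\gamma_v-1)\log p_v-\gamma_v(d_v+c_v)+m_v\log q\le b_v+\log(2k)-\gamma_vc_v,$$
which proves (7). ∎

**Theorem 2.** Suppose that all budgets are positive, and let
$$\kappa=\sum_{v=1}^k\log\frac{2k}{1-e^{-b_v/\gamma_v}} .$$
Then, for every $\alpha\in(1,\infty]$,

$$\Lambda_\alpha-\gamma\kappa\ \le\ \sup I_\alpha(S;H)\ \le\ \Lambda_\alpha ,$$

where the supremum runs over all pipelines that meet the budgets. Finite alphabets suffice for the lower bound. In particular, the budgets bound $I_\alpha(S;H)$ if and only if $\Lambda_\alpha<\infty$.

*Proof.* The upper bound is Theorem 1. For the lower bound, take a feasible triple and apply Lemma 4 with $c_v$ equal to the $v$-th term of $\kappa$. Then $b_v'\le b_v$.

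Let $S=\xi$ have mass $e^{-\Delta}/|\Xi|$ at each point of $\Xi$, with the remaining mass at $\perp$. The fibers of $G$ have equal size, so for each $h\in\mathcal H$,
$$\big\|P_{H|S}(h|\cdot)\big\|_{L^\alpha(P_S)}\ge e^{-\kappa-\sum_vd_v}\big(e^{-\Delta}/|\mathcal H|\big)^{1/\alpha}.$$
Summing over $h$ in (3) gives
$$I_\alpha(S;H)\ge\log|\mathcal H|-\gamma\sum_vd_v-(\gamma-1)\Delta-\gamma\kappa .$$
Use $\log|\mathcal H|\ge F_O(R)$ and take the supremum over feasible triples. ∎

*Remark 1.* Multiplying all budgets by $t\ge1$ multiplies $\Lambda_\alpha$ by $t$ and does not increase $\kappa$. Hence (2) holds for all pipelines and all positive budgets exactly when $\Lambda_\alpha\le\sum_v\lambda_vb_v$ for all positive budgets. The constant can then be taken to be zero. The gap $\kappa$ does grow as a budget tends to zero, so Theorem 2 does not describe the contraction that occurs at very small budgets.

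We now return to the opening question.

**Corollary 1.** Consider two steps in series, $S\to Y_1\to Y_2=H$, with finite orders, positive budgets and no controls. Then
$$I_{\alpha^*}(S;H)\le\lambda b_1+(1-\lambda)b_2,$$
with $\alpha^*$ and $\lambda$ as below. For $\alpha>\alpha^*$, the budgets do not bound $I_\alpha(S;H)$.

| | Step 1 | Step 2 | Order $\alpha^*$ | Weight $\lambda$ |
|---|---|---|---|---|
| (i) | in situ | worst-case | $\alpha_1\alpha_2$ | $\dfrac{\alpha_1-1}{\alpha_1\alpha_2-1}$ |
| (ii) | worst-case | worst-case | given by $\dfrac1{\gamma^*}=\min\Big\{1,\dfrac1{\gamma_1}+\dfrac1{\gamma_2}\Big\}$ | $\dfrac{\gamma_2}{\gamma_1+\gamma_2}$ |
| (iii) | worst-case | in situ | $\max\{\alpha_1,\ 1+\alpha_1(\alpha_2-1)\}$ | $1$ or $1/\gamma_1$, respectively |
| (iv) | in situ | in situ | $\max\{\alpha_1,\alpha_2\}$ | $1$ or $0$, respectively |

*Proof.* Let $e_v=\gamma_v-1$ for an in situ step and $e_v=0$ for a worst-case step. Program (5) maximizes $\rho-\gamma(d_1+d_2)-(\gamma-1)\Delta$ subject to
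$$\rho\le b_1+\gamma_1d_1+e_1\Delta,\qquad \rho\le b_2+\gamma_2d_2+e_2(\Delta+d_1).$$
Write $\bar\lambda=1-\lambda$. By duality, $\Lambda_\alpha$ is the minimum of $\lambda b_1+\bar\lambda b_2$ over those $\lambda\in[0,1]$ for which
$$\gamma\ge\psi(\lambda):=\max\{\lambda\gamma_1+\bar\lambda e_2,\ \ \bar\lambda\gamma_2,\ \ 1+\lambda e_1+\bar\lambda e_2\},$$
and $\Lambda_\alpha=\infty$ if there is no such $\lambda$. So $\gamma^*=\min\psi$.

In case (i), $\psi=\max\{\bar\lambda\gamma_2,\,1+\lambda(\gamma_1-1)\}$. The two terms meet at the stated $\lambda$, with value $\gamma_1\gamma_2/(\gamma_1+\gamma_2-1)$. This is the conjugate of $\alpha_1\alpha_2$.

In case (ii), $\psi=\max\{\lambda\gamma_1,\bar\lambda\gamma_2,1\}$, and the first two terms meet at the stated $\lambda$.

In case (iii), $\psi=\bar\lambda(\gamma_2-1)+\max\{\lambda\gamma_1,1\}$. It is minimized at $\lambda=1$ or $\lambda=1/\gamma_1$, where its values are $\gamma_1$ and $1+(\gamma_2-1)/\alpha_1$.

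In case (iv), $\psi=\lambda\gamma_1+\bar\lambda\gamma_2$, which is minimized at an endpoint. ∎

For example, if a learner has $I_2(S;Y_1)\le b_1$ and its output passes through a channel of order-2 capacity $b_2$, then $I_4(S;H)\le(b_1+2b_2)/3$. Neither assumption alone bounds any order above 2.

*Remark 2.* The inequality in case (ii) is not new. For a finite channel of order-$\alpha$ capacity $b$, the number $e^{b/\gamma}$ is the $\gamma$-summing norm $\pi_\gamma$ of the channel acting on bounded functions. Pietsch's theorem [9] states that $\pi_r(TT')\le\pi_p(T)\pi_q(T')$ when $1/r=\min\{1,1/p+1/q\}$. The next result extends it, for channels, from a path to every diagram.

**Corollary 2.** If all steps are worst-case, then
$$\Lambda_\alpha=\min\Big\{\sum_v\lambda_vb_v:\ 0\le\lambda_v\le\frac{\gamma}{\gamma_v},\ \ \sum_{v\text{ used by }\sigma}\lambda_v\ge1\text{ for every path }\sigma\text{ from }0\text{ to }O\Big\}.$$
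Thus positive budgets bound $I_\alpha(S;H)$ exactly when every such path has length at least $1/\gamma$, where a use of step $v$ has length $1/\gamma_v$.

*Proof.* We may set $\Delta=0$. In flow form, (5) maximizes $\sum_\sigma f_\sigma-\gamma\sum_vd_v$ over $f,d\ge0$, subject to $\sum_{\sigma\text{ using }v}f_\sigma\le b_v+\gamma_vd_v$. The displayed program is its dual. It is feasible exactly when $\lambda_v=\gamma/\gamma_v$ is feasible. ∎

## IV. Applications

Let $S$ consist of $n$ i.i.d. labeled examples, and let the learned classifier be a function of $H$. Write gen-err for the absolute difference between its true and empirical 0–1 errors. For $0<\eta<1/2$, define
$$r(n,\eta)=-\log\mathbb P\big(|\mathrm{Bin}(n,\tfrac12)/n-\tfrac12|>\eta\big),\qquad \mathcal E(r)=\sup_{1<\alpha\le\infty}\frac{(r-\Lambda_\alpha)^+}{\gamma}.$$
Recall that $r(n,\eta)\sim2n\eta^2$ when $\eta\to0$ and $n\eta^2\to\infty$. Inserting $\Lambda_\alpha$ into (1) turns out to give the correct exponent.

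**Corollary 3.** Every pipeline that meets the budgets satisfies
$$\mathbb P(\text{gen-err}>\eta)\le\exp\big(-\mathcal E(2n\eta^2-\log2)\big).$$
Conversely, if the budgets are positive, then for all $n$ and $\eta$ there are a learning problem and a pipeline meeting the budgets with
$$\mathbb P(\text{gen-err}>\eta)\ge\tfrac12e^{-\kappa}\exp\big(-\mathcal E(r(n,\eta))\big).$$

*Proof.* The upper bound follows from Hoeffding's inequality, (1) and Theorem 1. For the converse, put $r=r(n,\eta)$. We first note that

$$\mathcal E(r)=\min\Big\{\Delta+\sum_vd_v:\ (R,d,\Delta)\text{ feasible},\ \Delta+F_O(R)\ge r\Big\}. \tag{9}$$

Indeed, this linear program is feasible and bounded below. Dualize its last constraint with a multiplier $t\ge0$. The dual function equals $0$ at $t=0$, equals $(r-\Lambda_\alpha)/\gamma$ at $t=1/\gamma\in(0,1]$, and equals $-\infty$ for $t>1$.

Apply Lemma 4 to a minimizer of (9), with $c_v$ as in Theorem 2. Let an example have label $0$, a uniform feature vector $x\in\{0,1\}^{\mathcal H}$, and an independent feature $\omega$ that is uniform on $[0,1]$. Hypothesis $h\in\mathcal H$ predicts $x_h$.

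Call $h$ *bad* if its empirical error differs from $1/2$ by more than $\eta$. These events are independent and each has probability $e^{-r}$. Since $|\mathcal H|\ge e^{r-\Delta}$, a bad hypothesis exists with probability at least $1-\exp(-e^{-\Delta})\ge e^{-\Delta}/2$.

Define $\xi(S)$ using the feature $\omega$ of the first example as a source of randomness. If no hypothesis is bad, set $\xi=\perp$. Otherwise, with a fixed probability, choose a uniform bad $h$ and a uniform $\xi\in G^{-1}(h)$, and with the remaining probability set $\xi=\perp$. Choose the fixed probability so that $\mathbb P(\xi\ne\perp)=e^{-\Delta}/2$.

By symmetry among the hypotheses, $\xi$ is uniform on $\Xi$ given $\xi\ne\perp$, so Lemma 4 applies. Let the classifier be $H$ if $H\in\mathcal H$, and a fixed hypothesis otherwise. It is bad with probability at least $\frac12\exp(-\Delta-\sum_vd_v-\kappa)$. ∎

A common form of post-processing is to clip a vector and add Gaussian noise. Call $y\mapsto\phi(y)+N$ a *Gaussian step of radius $s$* if $\|\phi\|_2\le s$ everywhere and $N$ is standard Gaussian. The map $\phi$ and the dimension are arbitrary.

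**Corollary 4.** (a) Let $I_{\alpha_1}(S;Y_1)\le b$ with $\alpha_1<\infty$, and let $H$ be obtained from $Y_1$ by a Gaussian step of radius $s>0$. Suppose that all fibers of $E$ have probability at most $e^{-r}$, where $r>0$. Then, with $t=r/\alpha_1+b/\gamma_1$,
$$\mathbb P(E)\le\exp\big(-r+s\sqrt{2t}\big).$$

(b) Two Gaussian steps in series, of radii $s_1,s_2>0$, satisfy $\mathcal L(S\to H)\le s_1s_2$.

*Proof.* We have $D_\beta(\mathcal N(\mu,I)\|\mathcal N(0,I))=\beta\|\mu\|_2^2/2$. So a Gaussian step meets the worst-case budget $\beta s^2/2$ at every finite order $\beta$.

For (a), Corollary 1(i) and (1) give $\log\mathbb P(E)\le-r+t/\beta+(\beta-1)s^2/2$. Take $\beta=1+\sqrt{2t}/s$.

For (b), use the conjugate orders $\alpha_1=1+s_2/s_1$ and $\alpha_2=1+s_1/s_2$ in Corollary 1(ii). The bound is $(\alpha_1-1)s_1^2/2+(\alpha_2-1)s_2^2/2=s_1s_2$. ∎

*Remark 3.* In (a), robustness alone gives $\exp(-r+t)$. The noise replaces this loss, which is linear in $r$, by its square root up to the factor $s\sqrt2$.

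The bound in (b) is sharp up to logarithmic terms. Let $S$ be uniform on $\lfloor e^{z^2/2}\rfloor$ indices. Let step $i$ send $s_i$ times the basis vector of the current index, and decode by the largest coordinate. With $\bar\Phi$ the Gaussian tail, step $i$ preserves the index with probability at least $\bar\Phi(z-s_i)/2$. Taking $z=s_1+s_2$ gives
$$\mathcal L(S\to H)\ge s_1s_2-\log\big((1+s_1)(1+s_2)\big)-O(1).$$
Letting $z\to\infty$ shows that a single Gaussian step of any fixed positive radius can have arbitrarily large maximal leakage.

We turn to adaptive data analysis. Suppose that every step is stand-alone and that all results are released, so $O=\{1,\dots,k\}$. The partial order $\prec$ then records which results can influence the choice of which algorithms. Define
$$\Gamma=\sum_{\text{chains }J}\ \prod_{w\in J}(\gamma_w-1),$$
where the empty chain contributes $1$. Let $\Gamma_v$ be the same sum over the chains in $\{w:w\succ v\}$, and put $B=\sum_v\Gamma_vb_v$.

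**Corollary 5.** In this setting, $\Lambda_\alpha=B$ if $\gamma\ge\Gamma$, and $\Lambda_\alpha=\infty$ otherwise. In particular, for fully adaptive composition,
$$I_\alpha(S;Y_1,\dots,Y_k)\le\sum_{v=1}^kb_v\prod_{w>v}\gamma_w\qquad\text{when }\gamma=\prod_{v=1}^k\gamma_v,$$
and positive budgets bound no higher order.

*Proof.* Every path from $0$ uses only its first step. Hence $F_{C_v}(R)=\sum_{w\prec v}R_w$ and $F_O(R)=\sum_vR_v$. Classifying chains by their least element gives
$$\Gamma_v=1+\sum_{w\succ v}(\gamma_w-1)\Gamma_w,\qquad \Gamma=1+\sum_w(\gamma_w-1)\Gamma_w .$$
Multiply (4) by $\Gamma_v$ and sum over $v$. On the right, $R_w$ has coefficient $\Gamma_w-1$. Therefore
$$\sum_vR_v\le B+\sum_v\gamma_v\Gamma_vd_v+(\Gamma-1)\Delta .$$
For any $d$ and $\Delta$, equality is attained by making the constraints (4) tight one after another.

The number $\gamma_v\Gamma_v$ is the chain sum for $\{v\}\cup\{w:w\succ v\}$, so it is at most $\Gamma$. If $\gamma\ge\Gamma$, the optimum in (5) is thus $B$, attained at $d=0$ and $\Delta=0$. If $\gamma<\Gamma$, let $\Delta\to\infty$. ∎

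It follows that $\mathcal E(r)=(r-B)^+/\Gamma$. By Corollary 3,
$$n\ge\frac{B+\log2+\Gamma\log(1/\delta)}{2\eta^2}$$
samples ensure $\mathbb P(\text{gen-err}>\eta)\le\delta$. For $\delta<e^{-\kappa}/2$, the budgets can ensure this only if
$$r(n,\eta)\ge B+\Gamma\Big(\log\frac1{2\delta}-\kappa\Big).$$

If all steps have the same order $\alpha_1<\infty$, full adaptivity gives $\Gamma=\gamma_1^k\le e^{k/(\alpha_1-1)}$. Up to $\alpha_1-1$ rounds therefore cost at most a factor $e$ over adding the budgets. Beyond that, the cost grows exponentially.

*Remark 4.* At order 2 this growth has a simple mechanism. Let $S$ be a string of fair bits. Given a control string of length $\ell$, a step reveals the first $2\ell$ bits if $S$ begins with that string, and outputs $\perp$ otherwise. Each such algorithm has $I_2\le2\log2$ when run alone, yet the known prefix doubles in every round.

Products of conjugate exponents also occur in the weak triangle inequality for Rényi divergence [18]. The non-adaptive case of the upper bound in Corollary 5 can be obtained directly from Hölder's inequality. Table I summarizes the resulting orders.

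**Table I. Comparison of orders**

| Pipeline | Earlier guarantee | Largest bounded order |
|---|---|---|
| Learner, then worst-case step | $\max\{\alpha_1,\alpha_2\}$, by data processing | $\alpha_1\alpha_2$ |
| Worst-case step, then in situ step | $\max\{\alpha_1,\alpha_2\}$, by data processing | $\max\{\alpha_1,1+\alpha_1(\alpha_2-1)\}$ |
| Worst-case steps, any diagram | Steps in series [9] | $1/\gamma=\min\{1,\text{shortest path length}\}$ |
| Non-adaptive composition | $1/\alpha=\sum_v1/\alpha_v$ [2, Thm. 4.6] | $1/(\alpha-1)=\sum_v1/(\alpha_v-1)$ |
| Adaptive composition | Left open in [1] | $\gamma=\Gamma$, which is $\prod_v\gamma_v$ under full adaptivity |

## V. Bounds on Expected Generalization Error

The expected error is governed by the feasible triples with $d=0$ and $\Delta=0$. For an arbitrary diagram, define recursively
$$R_v^*=\begin{cases}b_v+(\gamma_v-1)F_{C_v}(R^*)&\text{if }v\text{ is stand-alone},\\ b_v&\text{otherwise},\end{cases}$$
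and put $B=F_O(R^*)$. The recursion is well defined because $F_{C_v}$ involves only earlier steps. In the setting of Corollary 5, this is the same $B$ as before.

**Theorem 3.** Every pipeline that meets the budgets satisfies $I(S;H)\le B$ and
$$\mathbb E[\text{gen-err}]\le\sqrt{\frac{B+\log2}{2n}} .$$
Conversely, suppose that $r(n,\eta)\le B$. Then there are a learning problem and a pipeline meeting the budgets $b_v+\log(2k)+\gamma_v\log2$ for which $\mathbb E[\text{gen-err}]\ge\eta/2$.

*Proof.* Apply Lemma 2 with $\tilde P=P$. It gives a feasible triple $(R,0,0)$ with $I(S;H)\le F_O(R)$. Each $F_T$ is monotone, so induction on $v$ in (4) gives $R\le R^*$. Hence $I(S;H)\le B$. For losses in $[0,1]$, Xu and Raginsky [19, Thm. 4] show that $\mathbb E[\text{gen-err}]\le\sqrt{(I(S;H)+\log2)/(2n)}$, which proves the upper bound.

For the converse, repeat the construction of Corollary 3 with the triple $(R^*,0,0)$ and with $c_v=0$. The budgets (7) are at most the stated ones, and the classifier is bad with probability at least $1/2$. ∎

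When $1\ll B\ll n$, one can take $\eta\sim\sqrt{B/(2n)}$, so the two bounds agree up to a factor of about two and the stated enlargement of the budgets. For steps in series, $B=\min_vb_v$. The gain in order from post-processing thus appears in the tail of the generalization error, whereas the cost of adaptivity appears already in its mean.
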